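# SVRG along trajectories: faster backward induction and gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a variant of the stochastic variance reduced gradient method (SVRG) that computes all the iterates of a nonlinear recursion instead of its limit. The exact evaluations of an epoch are made together, by matrix multiplication, and the error decreases geometrically without strong convexity, discounting or mixing. As a consequence, a Markov decision process with $d$ states, $n$ state-action pairs and horizon $K\ge d^{0.528}$ can be solved to high precision in $\tilde O(nd^{0.528})$ operations per stage, whereas backward induction needs order $nd$. For $K\le\sqrt d$, and for optimal stopping with any horizon, all $K$ stages together cost one rectangular matrix product, up to logarithmic factors. A reduction shows that this is optimal when $n=O(d)$. We also obtain polynomial speedups for stochastic games, and for full-gradient descent and Langevin iterations on generalized linear models.

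## 1 Introduction

Many algorithms in optimization and control compute an expensive expectation at every iteration. Variance reduction replaces most of these computations with samples. The SVRG method of Johnson and Zhang (2013) computes one exact gradient per epoch and uses it as a control variate. Kahalé (2020) analysed a version, Q-SVRG, for $\mu$-strongly convex quadratics whose Hessian is $H=E(Q)$, with $E(Q^2)\le LH$. After $l$ epochs of $m$ samples, its expected relative error is at most $(9\kappa/m)^l$, where $\kappa=L/\mu$. A constant number of passes over the data therefore gives inverse-polynomial precision when $\kappa$ is small. Hannah et al. (2018) proved a related result for strongly convex sums. Sidford, Wang, Wu and Ye (2018) and Jin et al. (2024) used the same principle for discounted Markov decision processes (MDPs).

These methods look for one fixed point of a contraction, so one control variate can serve a whole epoch. We ask whether the rate $(\kappa/m)^l$ survives when the recursion is nonlinear, does not contract, and every iterate is wanted.

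The main example is backward induction (Bellman 1957):
$$
z_{k+1}(s)=\max_{i\in\mathcal A(s)}\big(r_k(i)+(Pz_k)(i)\big),\qquad 0\le k<K. \tag{1.1}
$$
Here $P$ is an $n\times d$ stochastic matrix with one row per state-action pair, and $\mathcal A(s)$ is the set of rows that belong to state $s$. The rewards $r_k$ may depend on time. For a general dense $P$, evaluating (1.1) takes order $Knd$ operations. Fast matrix multiplication does not apply directly, because $z_{k+1}$ is unknown until $Pz_k$ has been computed. To our knowledge, no polynomial improvement on $Knd$ was known for this problem at inverse-polynomial precision.

Our algorithm, T-SVRG, uses the whole trajectory of the previous epoch as a control variate. Let $M(n,d,K)$ be the cost of multiplying an $n\times d$ matrix by $K$ vectors that are known in advance. The notation $\tilde O$ hides powers of $\log(nK/(\epsilon\delta))$, where $\epsilon$ is the precision and $\delta$ the failure probability. T-SVRG has the following properties.

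1. **Finite-horizon MDPs.** It computes all the values in (1.1), and an $\epsilon$-optimal policy, in time $\tilde O(Knd^{0.528})$ when $K\ge d^{0.528}$. With a bounded number of actions per state and $K=d$, the cost drops from $d^3$ to $\tilde O(d^{2.528})$. When $K\le\sqrt d$, the time is $\tilde O(M(n,d,K))$. This is almost linear in the size of $P$ for $K\le d^{0.321}$.

2. **Optimal stopping.** The time is $\tilde O(M(d,d,K))$ for every horizon, or $\tilde O(d^{1.372})$ per stage when $K\ge d$. Conversely, matrix multiplication reduces to optimal stopping and to (1.1). Hence the bounds $\tilde O(M)$ in this item and the previous one are optimal up to logarithmic factors when $n=O(d)$.

3. **Stochastic games.** Finite-horizon turn-based zero-sum games are solved in time $\tilde O(Knd^{0.668})$ when $K\ge d^{1/3}$.

4. **Gradient descent.** For smooth convex generalized linear models, the rate $(4/m)^l$ holds along the entire full-gradient trajectory, with the step size used by Q-SVRG. The objective need not be quadratic or strongly convex. Thus $K$ full-gradient iterations take $\tilde O(M(n,d,K))$ time instead of order $Knd$.

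The main difficulty is in item 1. A maximum over actions turns unbiased noise into a bias that accumulates from stage to stage. Over $T$ stages, a direct analysis needs order $T^2$ samples per row and stage. We reduce this to order $T$, up to a logarithm, by measuring the noise against the losses of suboptimal actions. For items 2 and 4 we show that a constant number of samples is enough.

### 1.1 Other related work

Correcting a cheap sequential solver by exact evaluations along the previous trajectory is the parareal iteration of Lions, Maday and Turinici (2001). Our update is that iteration with a freshly sampled coarse solver. Parallel-in-time methods have been applied to learning by Schroder (2017) and Bui (2026), with the aim of shortening parallel time. Repeated Monte Carlo correction goes back to Halton (1962). For linear recursions, Ahmadinejad et al. (2020) use Richardson iteration on a time-expanded graph to obtain high precision in small space. In the linear case, our Assumption A1 is a mean-square relative of the singular value approximation of Ahmadinejad et al. (2023).

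Sampling algorithms for finite-horizon MDPs are given by Sidford, Wang, Wu and Ye (2018) and by Sidford, Wang, Wu, Yang and Ye (2018). Their running times are polynomial in $K/\epsilon$. For discount factor $\gamma$, Jin et al. (2024) use polylogarithmically many exact evaluations and $\tilde O(n/(1-\gamma)^2)$ samples. On a time-expanded problem with $T$ stages this corresponds to $nT^3$ samples, which is the level of our easy case, Theorem 2.2(i). Tseng (1990) treats very long horizons under stationarity and contraction assumptions.

We use two further known ideas. One is to sum variances along a policy, as in Azar, Munos and Kappen (2013). The other is that the stopping operator is nonexpansive in a weighted Euclidean norm (Tsitsiklis and Van Roy 1999).

The iterates of a fixed linear map can be computed by repeated squaring (Keller-Gehrig 1985), but that method does not extend to (1.1). For arbitrary vectors that arrive one at a time, a polynomial saving on matrix-vector products is conjectured to be impossible (Henzinger et al. 2015). Our results are consistent with this conjecture, since our vectors come from a known nonexpansive recursion.

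Section 2 presents T-SVRG and its convergence rates. Section 3 derives the running times, and Section 4 gives the reduction from matrix multiplication. The convergence proofs are in the appendices. Time is measured in arithmetic operations, comparisons and random draws.

## 2 The algorithm description and properties

Given $z_0\in\mathbb R^d$, consider the recursion
$$
z_{k+1}=\Phi_k(F(z_k)),\qquad 0\le k<T. \tag{2.1}
$$
The map $F:\mathbb R^d\to\mathbb R^{n'}$ is expensive, and the maps $\Phi_k:\mathbb R^{n'}\to\mathbb R^d$ are cheap. We can sample a cheap random map $R$ with $E(R(u))=F(u)$ for every $u$. Each convergence result uses one of the following assumptions.

**Assumption 1 (A1).** We have $n'=d$. There are a constant $\sigma>0$ and seminorms $\|\cdot\|_0,\dots,\|\cdot\|_T$, each induced by a positive semidefinite matrix, such that for all $k<T$ and all $u,v$,
$$
\|\Phi_k(u)-\Phi_k(v)\|_{k+1}\le\|u-v\|_{k+1},
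$$
$$
E\,\|R(u)-R(v)-F(u)+F(v)\|_{k+1}^2\le\sigma D_k(u,v),
$$
where
$$
D_k(u,v):=\|u-v\|_k^2-\|F(u)-F(v)\|_{k+1}^2 .
$$

**Assumption 2 (A2).** We have $n'=n$ and $F(u)=Pu$, where the rows of $P$ are probability vectors. The random map is $R(u)(i)=u(J_i)$, where $J_i$ is drawn from the $i$-th row of $P$. Each $\Phi_k$ is nonexpansive in the norm $\|\cdot\|_\infty$.

**Assumption 3 (A3).** A2 holds with $\Phi_k(q)(s)=\max_{i\in\mathcal A(s)}(r_k(i)+q(i))$, where the nonempty sets $\mathcal A(1),\dots,\mathcal A(d)$ partition $\{1,\dots,n\}$.

An epoch transforms an approximate trajectory $y=(y_0,\dots,y_T)$ into a new trajectory $x$. It sets $x_0=z_0$ and
$$
x_{k+1}=\Phi_k\Big(F(y_k)+\frac1m\sum_{j=1}^m\big(R_{k,j}(x_k)-R_{k,j}(y_k)\big)\Big), \tag{2.2}
$$
where the $R_{k,j}$ are fresh independent copies of $R$. All the arguments of $F$ are known when the epoch starts.

**Algorithm 1.** Procedure T-SVRG$(m,l)$

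```
y_k ← z_0 for 0 ≤ k ≤ T
for h = 1, ..., l:
    compute F(y_0), ..., F(y_{T-1}) in one batch
    x_0 ← z_0
    for k = 0, ..., T-1:
        draw R_{k,1}, ..., R_{k,m} and compute x_{k+1} by (2.2)
    y ← x
return y
```

To see the link with Q-SVRG, take $\Phi_k(u)=u$, $F(u)=u-\alpha(Hu-c)$ and $R(u)=u-\alpha(Qu-c)$, with $\alpha\le1/L$. For $m=1$, the first epoch is exactly the inner loop of Q-SVRG. The condition $E(Q^2)\le LH$ implies A1 with the Euclidean norm and $\sigma=\alpha L\le1$. Q-SVRG then averages the iterates and restarts from the average. T-SVRG keeps all the iterates and restarts from $z_0$.

### 2.1 The worst-case analysis

Let $x^l$ denote the output of Algorithm 1.

**Theorem 2.1.** *Suppose that A1 holds and that $m\ge4\sigma$. Then, for $l\ge1$,*
$$
\max_{k\le T}E\,\|x^l_k-z_k\|_k^2\le\Big(\frac{4\sigma}{m}\Big)^l\,\sum_{k<T}\|z_0-z_k\|_k^2 .
$$

The contraction factor does not depend on $T$. The reason is that the variance of a step is bounded by the decrease in squared distance that the exact step produces, and these decreases telescope.

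**Theorem 2.2.** *Let $l\ge1$ and $\delta\in(0,1)$, and set*
$$
\lambda:=\log\frac{2nTl}{\delta},\qquad \Delta:=\sum_{k<T}\|z_0-\Phi_k(Pz_0)\|_\infty .
$$
*Suppose that either*

*(i) A2 holds and $\kappa:=8\lambda T^2$, or*

*(ii) A3 holds and $\kappa:=64\lambda T$.*

*If $m\ge\kappa$ then, with probability at least $1-\delta$,*
$$
\max_{k\le T}\|x^l_k-z_k\|_\infty^2\le\Big(\frac{\kappa}{m}\Big)^l\Delta^2 .
$$

To turn these rates into running times, let $M(n,d,T)$ bound the cost of multiplying an $n\times d$ matrix, or its transpose, by $T$ given vectors. We take $M(n,d,T)\ge nd+nT+dT$.

Let $\omega(\tau)$ be the exponent of multiplying a $d\times d^\tau$ matrix by a $d^\tau\times d$ matrix. This exponent is unchanged when the three dimensions are permuted. Vassilevska Williams et al. (2024, Table 1) prove that
$$
\omega(0.321334)=2,\quad \omega(0.34)\le2.0006,\quad \omega(0.527661)\le2.055322,\quad \omega(1)\le2.371552 .
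$$
Splitting the matrices into blocks gives, for $n\ge d$,
$$
M(n,d,T)=
\begin{cases}
nd^{1+o(1)} & \text{if } T\le d^{0.321},\\
O(nd^{1.001}) & \text{if } T\le\lceil d^{1/3}\rceil,\\
O(nd^{1.056}) & \text{if } T\le\lceil d^{0.528}\rceil,\\
O(Tnd^{0.372}) & \text{if } T\ge d.
\end{cases} \tag{2.3}
$$

Under A2, the alias method (Devroye 1986) draws each $J_i$ in constant time after $O(nd)$ preprocessing. If each $\Phi_k$ takes $O(n)$ time, an epoch therefore costs
$$
O\big(M(n,d,T)+nTm\big). \tag{2.4}
$$

**Remark 2.1.** Under A2, exact arithmetic is not needed. Suppose that each evaluation of (2.2), including its share of the batched product, makes an error of at most $\eta$ in $\|\cdot\|_\infty$. Run the exact and inexact algorithms with the same samples, and let $b_h$ be their largest discrepancy in epoch $h$. Since $P$, $R$ and $\Phi_k$ are nonexpansive, $b_h\le T(2b_{h-1}+\eta)$. Hence $b_l\le(3T)^l\eta$. Polylogarithmically many bits thus suffice in Sections 3.1–3.3.

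## 3 Examples

Throughout this section, $\epsilon,\delta\in(0,1/2)$ and $\Lambda:=\log(nK/(\epsilon\delta))$. In Sections 3.1–3.3, the rewards and the entries of $z_0$ lie in $[-1,1]$, and $P$ is an arbitrary stochastic matrix. A discount factor can be modelled by adding an absorbing state.

### 3.1 Finite-horizon Markov decision processes

In (1.1), $z_k(s)$ is the optimal expected reward from state $s$ when $k$ stages remain.

**Theorem 3.1.** *Let $1\le T\le K$. There is an algorithm that runs in time*
$$
O\Big(\frac KT\big(M(n,d,T)\,\Lambda+nT^2\Lambda^2\big)\Big)
$$
*and, with probability at least $1-\delta$, returns every $z_k(s)$ within $\epsilon$, together with a policy that is $\epsilon$-optimal from every state and stage. In particular, the time can be made*

- *$\tilde O(M(n,d,K))$ if $K\le\sqrt d$;*
- *$\tilde O(Knd^{0.528})$ if $K\ge d^{0.528}$.*

*Proof.* Split the horizon into $\lceil K/T\rceil$ blocks of at most $T$ stages. Run T-SVRG on each block, starting from the last vector computed in the preceding block. Use
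$$
\eta=\frac{\epsilon}{2K^2},\qquad l=\Big\lceil\log_2\frac{7K^2}{\eta}\Big\rceil,\qquad m=\Big\lceil256\,T\log\frac{2nTlK}{\delta}\Big\rceil .
$$

Call a block successful if its output is within $\eta$ of the exact recursion started from the block's initial vector. The recursion is nonexpansive, so the errors of successful blocks add up to at most $K\eta=\epsilon/(2K)$.

Suppose that all earlier blocks were successful. The initial vector of the current block then has norm at most $K+2$, so $\Delta\le T(2K+5)\le7K^2$. Apply Theorem 2.2(ii) with failure probability $\delta/K$. As $\kappa/m\le1/4$, the error is at most $2^{-l}\Delta\le\eta$. Hence all blocks are successful with probability at least $1-\delta$.

One more batched product per block gives the vectors $Px_k$. In each state and stage, choose an action that maximizes $r_k+Px_k$. For this action, $r_k+Pz_k$ is within $\epsilon/K$ of its maximum. The resulting policy loses at most $\epsilon$ in total.

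Since $l=O(\Lambda)$ and $m=O(T\Lambda)$, the time bound follows from (2.4). If $K\le\sqrt d$, take $T=K$ and use $nK^2\le nd\le M(n,d,K)$. If $K\ge d^{0.528}$, take $T=\lceil d^{0.528}\rceil$ and use (2.3). ∎

When $K\le d^{1/2-c}$ for a constant $c>0$, we can instead take $T=K$ and $m=\lceil d/K\rceil$. An epoch then costs $O(M(n,d,K))$, and $\kappa/m=O(\lambda d^{-2c})$. If $n$, $1/\epsilon$ and $1/\delta$ are polynomial in $d$, a constant number of epochs suffices and the logarithmic factors disappear.

### 3.2 Optimal stopping

Let $n=d$ and
$$
z_{k+1}=\max(r_k,Pz_k), \tag{3.1}
$$
where the maximum is taken coordinate by coordinate. This is the recursion for the price of a Bermudan option on a Markov chain with $d$ states.

**Theorem 3.2.** *For every horizon $K$, all the entries of $z_1,\dots,z_K$ in (3.1) can be computed within $\epsilon$, with probability at least $1-\delta$, in time $O(M(d,d,K)\,\Lambda)$.*

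*Proof.* Run T-SVRG with $T=K$, $m=8$, and $F$ and $R$ as in A2. Fix a stage $t$ and a state $s$. Let $\nu_t$ be the point mass at $s$, written as a row vector, and set $\nu_k=\nu_{k+1}P$ for $k<t$. Define
$$
\|u\|_k^2=\sum_j\nu_k(j)u(j)^2 .
$$
These seminorms are used only in the analysis.

The map $\Phi_k$ acts on each coordinate separately and is 1-Lipschitz there. It is therefore nonexpansive in $\|\cdot\|_{k+1}$. Writing $u^2$ for the coordinatewise square, we also have
$$
E\,\|R(u)-Pu\|_{k+1}^2=\sum_i\nu_{k+1}(i)\big((Pu^2)(i)-(Pu)(i)^2\big)=\|u\|_k^2-\|Pu\|_{k+1}^2 .
$$
As $R$ is linear, A1 holds on the first $t$ stages with $\sigma=1$.

The first $t$ iterates of T-SVRG do not depend on the later stages, and $\|z_k\|_\infty\le1$ for all $k$. Theorem 2.1 therefore gives
$$
E\,\big(x^l_t(s)-z_t(s)\big)^2\le4K\,2^{-l}.
$$
Take $l=\lceil\log_2(4dK^2/(\epsilon^2\delta))\rceil$, and apply Markov's inequality and a union bound over the $dK$ pairs $(t,s)$. The time bound follows from (2.4). ∎

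The same proof covers two-player stopping games, where $Pz_k$ is truncated from above and from below.

### 3.3 Stochastic games

In a turn-based zero-sum game, the maximum in (1.1) is replaced by a minimum in some states. Then A2 holds. Repeat the computation of the values in the proof of Theorem 3.1, using Theorem 2.2(i) and $m=O(T^2\Lambda)$. All values are obtained within $\epsilon$, with probability at least $1-\delta$, in time
$$
\tilde O\Big(\frac KT\big(M(n,d,T)+nT^3\big)\Big).
$$
For $K\ge d^{1/3}$, the choice $T=\lceil d^{1/3}\rceil$ and (2.3) give $\tilde O(Knd^{0.668})$.

### 3.4 Least-squares and logistic regression

Let $X$ be an $n\times d$ matrix with nonzero rows $a_1^T,\dots,a_n^T$, and let
$$
f(\theta)=\frac1n\sum_{i=1}^n\ell_i(a_i^T\theta),
$$
where each $\ell_i$ is convex and has a 1-Lipschitz derivative. Set $L=\operatorname{tr}(X^TX)/n$. Let $\psi$ be a closed proper convex function whose proximal map takes $O(d)$ time. For a step size $0<\alpha\le n/\|X\|_2^2$ and given vectors $w_k$, consider
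$$
z_{k+1}=\operatorname{prox}_{\alpha\psi}\big(z_k-\alpha f'(z_k)+w_k\big). \tag{3.2}
$$
With $w_k=0$, this is proximal gradient descent. With $\psi=0$ and Gaussian vectors $w_k$ drawn in advance, it is the unadjusted Langevin algorithm.

**Theorem 3.3.** *Let $B=\max_{k\le K}\|z_k-z_0\|$. Without knowing $B$, one can compute $x_1,\dots,x_K$ with $\max_kE\|x_k-z_k\|^2\le\epsilon^2B^2$ in time*
$$
O\Big(\big(M(n,d,K)+Kd\lceil\alpha L\rceil\big)\log\frac K\epsilon\Big).
$$
*For $\alpha\le1/L$, this is $O(M(n,d,K)\log(K/\epsilon))$.*

*Proof.* Let $F(u)=u-\alpha f'(u)$ and $\Phi_k(q)=\operatorname{prox}_{\alpha\psi}(q+w_k)$. The map $\Phi_k$ is nonexpansive in the Euclidean norm. Draw $i$ with probability $p_i=\|a_i\|^2/(nL)$, and set
$$
R(u)=u-\frac{\alpha}{np_i}\,\ell_i'(a_i^Tu)\,a_i .
$$

Fix $u$ and $v$. Put $b_i=\ell_i'(a_i^Tu)-\ell_i'(a_i^Tv)$ and $G=(f'(u)-f'(v))^T(u-v)$. Since $\ell_i'$ is nondecreasing and 1-Lipschitz, $b_i^2\le b_i\,a_i^T(u-v)$. Summing over $i$ gives $\|b\|^2/n\le G$. The variance in A1 is thus at most
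$$
\alpha^2\sum_i\frac{b_i^2\|a_i\|^2}{n^2p_i}=\frac{\alpha^2L}{n}\|b\|^2\le\alpha^2LG .
$$
Also, $\|f'(u)-f'(v)\|^2=\|X^Tb\|^2/n^2\le G/\alpha$, and so
$$
D_k(u,v)=2\alpha G-\alpha^2\|f'(u)-f'(v)\|^2\ge\alpha G .
$$
Hence A1 holds with $\sigma=\alpha L$.

Apply Theorem 2.1 with $T=K$, $m=\lceil8\alpha L\rceil$ and $l=\lceil\log_2(K/\epsilon^2)\rceil$. A batch consists of one product with $X$, $nK$ scalar derivatives and one product with $X^T$. The inner loop takes $O(Kmd)$ time. ∎

If $K\lceil\alpha L\rceil\le n^{1-c}$ for a constant $c>0$, we can take $m=\lceil n/K\rceil$. A constant number of batched passes then gives any fixed inverse-polynomial precision. This is the constant-pass property of Q-SVRG, now for a whole trajectory and without a condition number.

## 4 A matching reduction

**Proposition 4.1.** *Let $A$ and $V$ be matrices with entries in $\{0,1\}$, of sizes $d\times d$ and $d\times K$. In time $O(d^2+dK)$ one can build an instance of (1.1), and an instance of (3.1), with $2d+1$ states, $2d+1$ rows and horizon $K+1$, such that the values within $1/(3d)$ determine the integer matrix $AV$.*

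*Proof.* The states are $a_1,\dots,a_d$, $b_1,\dots,b_d$ and an absorbing state $o$, and each has one row. State $a_i$ moves to $b_j$ with probability $A_{ij}/d$, and to $o$ with the remaining probability. Each $b_j$ moves to $o$.

Set $z_0=0$ and $r_{k-1}(b_j)=V_{jk}$ for $1\le k\le K$. All other rewards are zero. Both recursions give
$$
z_k(o)=0,\qquad z_k(b_j)=V_{jk},\qquad z_{k+1}(a_i)=(AV)_{ik}/d\qquad(1\le k\le K).
$$
Multiplying the computed values by $d$ and rounding recovers $AV$. ∎

By Remark 2.1, T-SVRG only needs products of matrices with polylogarithmically many bits per entry. Each such product splits into polylogarithmically many products of $0/1$ matrices. At inverse-polynomial precision, computing the values of an optimal stopping problem is therefore equivalent to $d\times d\times K$ matrix multiplication, up to logarithmic factors. The same holds for MDPs with $n=O(d)$ and $K\le\sqrt d$. These equivalences do not depend on the value of the matrix multiplication exponent.

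## Conclusion

The rate $(\kappa/m)^l$ of Q-SVRG extends to whole trajectories of nonlinear recursions that do not contract. Sequential exact evaluations can then be replaced by a few matrix products. This gives polynomial speedups for backward induction, optimal stopping, stochastic games and full-gradient methods.

Better matrix multiplication bounds improve our exponents directly. The bounds announced by OpenAI (2026a, 2026b) would replace $0.321$ by $0.465$, $0.528$ by $0.509$, and $0.372$ by any constant above $0.25$.

The results are asymptotic, and we report no experiments. Strassen's algorithm alone already gives a polynomial gain over long horizons: $\tilde O(d^{1.81})$ per stage for stopping, and $\tilde O(nd^{0.84})$ per stage for MDPs. We do not know whether general MDPs with long horizons can be solved in time $\tilde O(M(n,d,K))$.

## Appendix A. Proof of Theorem 2.1

Consider an epoch with input $y$ and output $x$. We can write (2.2) as
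$$
x_{k+1}=\Phi_k(F(x_k)+\xi_k), \tag{A.1}
$$
where, with $\tilde R_{k,j}:=R_{k,j}-F$,
$$
\xi_k:=\frac1m\sum_{j=1}^m\big(\tilde R_{k,j}(x_k)-\tilde R_{k,j}(y_k)\big).
$$
Given all earlier samples, $x_k$ and $y_k$ are fixed, and the $m$ summands are independent and centered. Add and subtract $\tilde R_{k,j}(z_k)$ in each summand. A1 then gives
$$
E\|\xi_k\|_{k+1}^2\le\frac{2\sigma}{m}\big(E\,D_k(x_k,z_k)+E\,D_k(y_k,z_k)\big). \tag{A.2}
$$
Since $\Phi_k$ is nonexpansive and $\xi_k$ is conditionally centered,
$$
\begin{aligned}
E\|x_{k+1}-z_{k+1}\|_{k+1}^2
&\le E\|F(x_k)-F(z_k)\|_{k+1}^2+E\|\xi_k\|_{k+1}^2\\
&=E\|x_k-z_k\|_k^2-E\,D_k(x_k,z_k)+E\|\xi_k\|_{k+1}^2 .
\end{aligned} \tag{A.3}
$$
A1 implies that $0\le D_k(u,v)\le\|u-v\|_k^2$. All the expectations above are therefore finite, by induction on the epoch and on $k$.

Define
$$
S(x)=\sum_{k<T}E\,D_k(x_k,z_k),\qquad W=\sum_{k<T}E\|\xi_k\|_{k+1}^2 .
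$$
Summing (A.3) and using $x_0=z_0$ gives
$$
S(x)\le W\qquad\text{and}\qquad\max_{k\le T}E\|x_k-z_k\|_k^2\le W .
$$
By (A.2), $W\le(2\sigma/m)(W+S(y))$. As $m\ge4\sigma$, it follows that $W\le(4\sigma/m)S(y)$.

Each epoch thus multiplies $S$ by at most $4\sigma/m$, and its mean squared error is at most $4\sigma/m$ times the previous value of $S$. For the initial constant trajectory, $S\le\sum_{k<T}\|z_0-z_k\|_k^2$. The theorem follows. ∎

## Appendix B. Proof of Theorem 2.2

Under A2, equation (A.1) reads
$$
x_0=z_0,\qquad x_{k+1}=\Phi_k(Px_k+\xi_k). \tag{B.1}
$$
Given all earlier samples, $\xi_k(i)$ is the mean of $m$ independent copies of $u_k(J_i)-(Pu_k)(i)$, where $u_k:=x_k-y_k$.

### B.1 Proof of part (i)

By Hoeffding's inequality and a union bound over the $nTl$ choices of row, stage and epoch, with probability at least $1-\delta$ we always have
$$
\|\xi_k\|_\infty\le\sqrt{2\lambda/m}\,\|u_k\|_\infty .
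$$
Let $b=\max_k\|y_k-z_k\|_\infty$ and $b'=\max_k\|x_k-z_k\|_\infty$. Since $P$ and $\Phi_k$ are nonexpansive,
$$
b'\le\sum_{k<T}\|\xi_k\|_\infty\le T\sqrt{2\lambda/m}\,(b+b')=\tfrac12\sqrt{\kappa/m}\,(b+b').
$$
As $m\ge\kappa$, this gives $b'\le\sqrt{\kappa/m}\,b$.

For the initial trajectory we have $b\le\Delta$, because
$$
\|z_0-z_{k+1}\|_\infty\le\|z_0-\Phi_k(Pz_0)\|_\infty+\|z_0-z_k\|_\infty .
$$
Part (i) follows by induction on the epoch.

### B.2 Bounding the error

Assume A3 from now on. Let $s(i)$ be the state to which row $i$ belongs. An *array* is a family of real numbers $c=(c_k(i))$ with $0\le k<T$ and $1\le i\le n$. Operations and inequalities on arrays are entrywise. The array of *losses* is
$$
g_k(i):=z_{k+1}(s(i))-r_k(i)-(Pz_k)(i).
$$
It is nonnegative, and every state has an action of zero loss at every stage.

A *run* $\pi$ consists of a length $t\le T$, an initial state $s_t$, and a choice of action $\pi_k(s)\in\mathcal A(s)$ for each $k<t$ and each state $s$. It generates a random path: for $k=t-1,\dots,0$, set $i_k=\pi_k(s_{k+1})$ and draw $s_k$ from row $i_k$ of $P$. For an array $c$, let
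$$
S_\pi(c):=E_\pi\sum_{k<t}c_k(i_k).
$$
The expectation is over the path only, with the array held fixed. The functional $S_\pi$ is linear and positive, and $S_\pi(1)\le T$.

For vectors $v_0,\dots,v_T\in\mathbb R^d$, define the array
$$
(\partial v)_k(i):=v_{k+1}(s(i))-(Pv_k)(i).
$$
Its sum along a run telescopes:
$$
S_\pi(\partial v)=v_t(s_t)-E_\pi\,v_0(s_0). \tag{B.2}
$$

We measure a perturbation $\xi$ by
$$
N(\xi):=\max_\pi S_\pi(|\xi|-g).
$$
This is the largest amount of noise that a controller can collect after paying for its suboptimal actions. Runs with zero loss show that $N(\xi)\ge0$. The next two lemmas are deterministic.

**Lemma B.1.** *Let $x$ satisfy (B.1) for some array $\xi$, and let $e=x-z$. Then $\partial e\ge\xi-g$, and $\|e_t\|_\infty\le N(\xi)$ for all $t\le T$.*

*Proof.* By (B.1) and the definition of $g$,
$$
e_{k+1}(s)=\max_{i\in\mathcal A(s)}\big((Pe_k)(i)+\xi_k(i)-g_k(i)\big).
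$$
Hence $\partial e\ge\xi-g$, with equality for some action in every state and stage.

Fix $t$ and $s$. Let $\pi$ start from $s$ with $t$ stages remaining and use the actions that give equality. Since $e_0=0$, (B.2) yields
$$
e_t(s)=S_\pi(\partial e)=S_\pi(\xi-g)\le N(\xi).
$$
Now let $\pi$ use actions of zero loss instead. Then $S_\pi(g)=0$, and
$$
e_t(s)=S_\pi(\partial e)\ge S_\pi(\xi)\ge-S_\pi(|\xi|-g)\ge-N(\xi).\qquad∎
$$

### B.3 Bounding the variance

For a sequence of vectors $v$, let $\operatorname{Var}(v)$ be the array with entries $(Pv_k^2)(i)-(Pv_k)(i)^2$. The bound below has no factor $T$, and it holds along every run, including runs that depend on the noise.

**Lemma B.2.** *In the setting of Lemma B.1, every run $\pi$ satisfies*
$$
S_\pi(\operatorname{Var}(e))\le5\big(N(\xi)+S_\pi(g)\big)^2 .
$$

*Proof.* Write $N=N(\xi)$ and $\phi_k=N-e_k$. By Lemma B.1, $0\le\phi_k\le2N$. Since the rows of $P$ sum to one,
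$$
(P\phi_k)(i)=\phi_{k+1}(s(i))+(\partial e)_k(i).
$$
Lemma B.1 also gives $\partial e\ge-(|\xi|+g)$. Therefore
$$
\begin{aligned}
(P\phi_k)(i)^2
&\ge\phi_{k+1}(s(i))^2+2\phi_{k+1}(s(i))\,(\partial e)_k(i)\\
&\ge\phi_{k+1}(s(i))^2-4N\big(|\xi_k(i)|+g_k(i)\big).
\end{aligned}
$$
It follows that
$$
\operatorname{Var}(e)=\operatorname{Var}(\phi)\le-\partial(\phi^2)+4N(|\xi|+g).
$$

We now apply $S_\pi$. As $\phi_0=N$, (B.2) gives $S_\pi(-\partial(\phi^2))\le N^2$. The definition of $N$ gives $S_\pi(|\xi|)\le N+S_\pi(g)$. Thus
$$
S_\pi(\operatorname{Var}(e))\le5N^2+8N\,S_\pi(g)\le5\big(N+S_\pi(g)\big)^2 .\qquad∎
$$

### B.4 Combining the error and variance bounds

The summands of $\xi_k(i)$ are bounded by $2\|u_k\|_\infty$ and have conditional variance $\operatorname{Var}(u)_k(i)$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$,
$$
|\xi_k(i)|\le\sqrt{\frac{2\lambda}{m}\operatorname{Var}(u)_k(i)}+\frac{2\lambda}{m}\|u_k\|_\infty \tag{B.3}
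$$
for every row, stage and epoch. We work on this event.

The initial constant trajectory satisfies (B.1) with the array
$$
\xi^0_k(i)=\big(z_0-\Phi_k(Pz_0)\big)(s(i)),
$$
and $N(\xi^0)\le\Delta$ because $g\ge0$. So the input $y$ of every epoch satisfies (B.1) for some array $\zeta$. Let $\xi$ be the array of the output $x$, and put
$$
N=N(\zeta),\qquad N'=N(\xi),\qquad\rho=\sqrt{\lambda T/m}\le\tfrac18 .
$$

By Lemma B.1, $\|u_k\|_\infty\le N+N'$. Standard deviations satisfy the triangle inequality, so
$$
\sqrt{\operatorname{Var}(u)}\le\sqrt{\operatorname{Var}(x-z)}+\sqrt{\operatorname{Var}(y-z)} .
$$
Fix a run $\pi$ and let $G=S_\pi(g)$. The Cauchy–Schwarz inequality gives $S_\pi(\sqrt c)\le\sqrt{T\,S_\pi(c)}$ for every nonnegative array $c$. Applying Lemma B.2 to both $x$ and $y$, we get
$$
S_\pi\big(\sqrt{\operatorname{Var}(u)}\big)\le\sqrt{5T}\,(N+N'+2G).
$$
Together with (B.3), this implies
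$$
\begin{aligned}
S_\pi(|\xi|)
&\le\sqrt{10}\,\rho\,(N+N'+2G)+2\rho^2(N+N')\\
&\le4\rho\,(N+N')+G,
\end{aligned}
$$
where the last step uses $\rho\le1/8$.

Subtract $G$ and maximize over $\pi$. This gives $N'\le4\rho(N+N')$, and hence
$$
N'\le8\rho N=\sqrt{\kappa/m}\;N .
$$
After $l$ epochs, the measure of the perturbation is at most $(\kappa/m)^{l/2}\Delta$. Lemma B.1 completes the proof of part (ii). ∎
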